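# The Optimizer Measures Itself: Trajectory $(L^0,L^1)$-Smoothness Is Set by the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The main evidence for layer-wise $(L^0,L^1)$-smoothness is a measurement. Along a training run of a Muon-type optimizer, the observed smoothness of each layer is proportional to its gradient norm, and the inverse slopes reproduce the tuned learning rates. We prove that the optimizer itself produces this law. For arbitrary norms, unbiased noise and momentum $\beta$, the layer-averaged product of slope and step size lies between $\sqrt{1-\beta}/7$ and $2$, up to explicit errors. Both ends are sharp in order. We then determine the product for each layer separately, with arbitrary coupling between layers. It equals $2$ for full gradients without momentum, and $\sqrt2$ under dominant Gaussian noise with any momentum. Neither constant depends on the objective, so in these regimes the measurement confirms whichever ratios of learning rates were used to make it. The published NanoGPT fits give products of $1.26$ and $1.40$ for layers whose step sizes differ by a factor of 60.

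## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) move each layer of a network by a prescribed distance $t_i$ in a norm chosen for that layer. These radii are expensive to tune, and one would like to compute them from measurable properties of the loss.

The Gluon framework (Riabinin et al., 2026a; Shulgin, 2026, Chapter 6) proposes a way to do so. Let $G_i^k$ be the gradient of layer $i$ computed at iteration $k$. One records the *trajectory smoothness* and fits an affine law:

$$
\hat L_i[k]:=\frac{\|G_i^{k+1}-G_i^k\|_{(i)\star}}{\|X_i^{k+1}-X_i^k\|_{(i)}}\approx L_i^0+L_i^1\|G_i^{k+1}\|_{(i)\star}. \tag{1}
$$

The reported fits are close and have $L_i^0\approx0$. The theory then recommends $t_i=1/L_i^1$, and the ratios of these values agree with those of the tuned radii. This agreement is read as evidence that the model predicts good hyperparameters.

That reading requires the fit to come out differently when the radii are badly chosen. We show that it does not.

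### 1.1 Contributions

- **A two-sided law.** Theorem 1 bounds the layer-averaged product $t_iL_i^1$ for arbitrary norms, momentum and unbiased noise. For convex objectives it needs no smoothness and no restriction on the radii.
- **Exact constants for every layer.** Theorems 2 and 3 identify the product for nonconvex objectives with interacting layers. They treat the two protocols of the Gluon experiments: full gradients without momentum, and fresh minibatches with momentum.
- **Consequences.** Any prescribed affine law can be produced on a quadratic (Corollary 1). A smoothed, inexact Muon update converges at midpoints where the exact update does not (Corollary 2). The tuning rule returns its own input (Corollary 3).

| Gradients | Momentum | $t_iL_i^1$ | Holds for | Result |
|---|---|---|---|---|
| Any unbiased noise | Any | Between $\sqrt{1-\beta}/7$ and $2$ | Average over layers | Theorem 1 |
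| Exact | None | $2$ | Every layer | Theorem 2 |
| Dominant Gaussian noise | Any | $\sqrt2$ | Every layer | Theorem 3 |
| Dominant $q$-stable noise | Any | $2^{1/q}$ | Every layer | Theorem 3 |

### 1.2 Related work

**Generalized smoothness.** Zhang et al. (2020) introduced $(L^0,L^1)$-smoothness on the basis of trajectory measurements, and Crawshaw et al. (2022) gave a coordinate-wise version. Riabinin et al. (2026b) fit a related law, using the same minibatch at both points, and observe that its constants depend on the optimizer.

**Edge of stability.** That step sizes can determine observed curvature is known from Cohen et al. (2021) and Ahn et al. (2022). Arora et al. (2022) analyze the oscillation of normalized gradient descent near a manifold of minimizers, and Islamov et al. (2026) study the non-Euclidean case. Theorem 2 is a global statement of this kind that holds layer by layer. We know of no earlier result that determines the slopes in (1).

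**Techniques.** The proofs are elementary. The potential in Lemma 1 adapts the period-two argument for symmetric threshold networks (Goles and Olivos, 1980; Marcus and Westervelt, 1989). Theorem 1 uses a discounted form of the be-the-leader inequality (Kalai and Vempala, 2005). That symmetric noise preserves descent for sign methods goes back to Bernstein et al. (2019).

## 2 Problem and assumptions

Let $X=(X_1,\dots,X_p)$, where each block lies in a finite-dimensional space with norm $\|\cdot\|_{(i)}$ and dual norm $\|\cdot\|_{(i)\star}$. The objective $f$ is bounded below, and $\Delta^0:=f(X^0)-\inf f$.

Write the radii as $t_i=\gamma r_i$, with overall scale $\gamma>0$ and arbitrary ratios $r_i>0$. We use the dual pair of norms

$$
\|X\|:=\max_i\frac{\|X_i\|_{(i)}}{r_i},\qquad \|G\|_\star:=\sum_i r_i\|G_i\|_{(i)\star}.
$$

Let $g^k=\nabla f(X^k)$ and $G^k=G(X^k;\omega^k)$, where the samples $\omega^k$ are i.i.d. and $\mathbb E\|G^k\|_\star<\infty$. Let $\mathcal F_k$ be generated by $\omega^0,\dots,\omega^{k-1}$. With $\beta\in[0,1)$ and $M^{-1}=G^0$, Gluon iterates

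$$
M^k=\beta M^{k-1}+(1-\beta)G^k,\qquad X_i^{k+1}=X_i^k-t_iD_i^k, \tag{2}
$$

where $\|D_i^k\|_{(i)}=1$ and $\langle M_i^k,D_i^k\rangle=\|M_i^k\|_{(i)\star}$. Spectral norms give Muon, Euclidean norms give normalized descent, and entrywise maximum norms give sign descent.

Put $U^k:=(r_iD_i^k)_i$. Then $X^{k+1}=X^k-\gamma U^k$, $\|U^k\|=1$ and $\langle M^k,U^k\rangle=\|M^k\|_\star$.

Each result states which of the following conditions it uses.

**Assumption 1 (Lipschitz gradient).** $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for some $L>0$.

**Assumption 2 (Lipschitz Hessian).** $|\langle(\nabla^2f(X)-\nabla^2f(Y))U,U\rangle|\le H\|X-Y\|\,\|U\|^2$.

**Assumption 3 (Weak convexity).** $f(X)\ge f(Y)+\langle\nabla f(Y),X-Y\rangle-\frac\ell2\|X-Y\|^2$. Here $\nabla f$ may be a selection of subgradients.

Assumption 1 implies $\|\nabla f(X)\|_\star^2\le2L(f(X)-\inf f)$. Assumption 2 implies the trapezoid bound

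$$
f(Y)-f(X)\le\tfrac12\langle\nabla f(X)+\nabla f(Y),Y-X\rangle+\tfrac H{12}\|Y-X\|^3. \tag{3}
$$

## 3 Main theoretical results

### 3.1 General case

The quantity $\|G^{k+1}-G^k\|_\star=\sum_ir_it_i\hat L_i[k]$ aggregates the measurements. If (1) holds with $L_i^0=0$, its ratio to $\|G^{k+1}\|_\star$ is a weighted average of the products $t_iL_i^1$.

**Theorem 1 (Two-sided law).** Suppose $\mathbb E[G^k\mid\mathcal F_k]=g^k$. Set $\theta=H\gamma^2/12$ if Assumption 2 holds, or $\theta=\ell\gamma/2$ if Assumption 3 holds. Let $w=\lceil2/\sqrt{1-\beta}\,\rceil$. For every $K>w$, the iterates (2) satisfy

$$
\frac{\sqrt{1-\beta}}{7K}\sum_{k=0}^{K-1-w}\mathbb E\|G^k\|_\star-\varepsilon_1
\;\le\;\frac1K\sum_{k=0}^{K-1}\sum_ir_it_i\,\mathbb E\hat L_i[k]
\;\le\;\frac2K\sum_{k=0}^{K}\mathbb E\|G^k\|_\star,
$$

where

$$
\varepsilon_1=\frac{\Delta^0}{\gamma K}+\frac{\mathbb E\|G^0\|_\star}{(1-\beta)K}+\theta.
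$$

For convex $f$ we have $\theta=0$, so the error vanishes as $K\to\infty$ for all radii.

The Gluon assumption, as stated, bounds $\nabla_if(X)-\nabla_if(Y)$ by a multiple of $\|X_i-Y_i\|_{(i)}$ for all $X,Y$. It therefore forces $f=\sum_if_i(X_i)$. For such objectives Theorem 1 applies to each layer separately. Thus the fit reflects the radius even when the model is true.

**Proposition 1 (Sharpness).** For every $\beta\in[0,1)$, method (2) with exact gradients and $t=1$ has a periodic orbit on $f(x)=x^2/2$ along which

$$
\frac{\sum_k|g^{k+1}-g^k|}{\sum_k|g^k|}\le8\sqrt{1-\beta}.
$$

It also has a periodic orbit along which this ratio equals $2$.

### 3.2 Deterministic case

**Theorem 2 (Full gradients).** Let Assumptions 1 and 2 hold, with $G^k=g^k$ and $\beta=0$. Then

$$
\frac1K\sum_{k=0}^{K-1}\sum_ir_i\Big|\,t_i\hat L_i[k]-\|g_i^k\|_{(i)\star}-\|g_i^{k+1}\|_{(i)\star}\Big|
\le\frac{8\Delta^0+L\gamma^2}{4\gamma K}+\frac{H\gamma^2}6 .
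$$

The absolute value is inside both sums, so errors cannot cancel across layers or iterations. In every layer, $\hat L_i[k]$ tracks $2/t_i$ times the mean of two consecutive gradient norms.

When the curvature along the steps is of order one, the compared quantities are of order $\gamma$, while the persistent error is of order $\gamma^2$. On quadratics the persistent error is zero. In this regime $\hat L_i[k]$ is a true curvature measurement. The gradient norm adjusts to it through oscillation, which removes the curvature from the slope.

Other step size rules produce other laws.

**Corollary 1 (Any affine law).** Let $f$ be a quadratic that is bounded below. Choose arbitrary $\lambda_i^0,\lambda_i^1>0$, and run the deterministic method without momentum with radii

$$
t_i^k=\frac{2\|g_i^k\|_{(i)\star}}{\lambda_i^0+\lambda_i^1\|g_i^k\|_{(i)\star}}.
$$

Along every subsequence on which $\|g_i^k\|_{(i)\star}$ stays away from zero,

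$$
\hat L_i[k]-\lambda_i^0-\lambda_i^1\|g_i^{k+1}\|_{(i)\star}\to0.
$$

Such subsequences do occur. For $f(x)=\mu x^2/2$ with $\mu>\lambda^0$, the minimizer is repelling.

The same argument shows that inexact orthogonalization can help, an effect absent from the bounds of Shulgin (2026, Chapter 7).

**Corollary 2 (Smoothed Muon).** Let $f$ be a quadratic that is bounded below. For all $t_i>0$ and $\tau>0$, the iterates

$$
X_i^{k+1}=X_i^k-t_i\,g_i^k\big((g_i^k)^\top g_i^k+\tau^2I\big)^{-1/2}
$$

satisfy $\nabla f\big((X^k+X^{k+1})/2\big)\to0$.

This fails for exact Muon. On $f(X)=\frac12\|X\|_F^2$, starting from $\frac t4I$, it alternates between $\frac t4I$ and $-\frac{3t}4I$.

### 3.3 Stochastic case

A symmetric random vector $Z$ is *$q$-stable* if $\sum_jc_jZ_j$ has the law of $(\sum_j|c_j|^q)^{1/q}Z$ for independent copies $Z_j$. The case $q=2$ consists of all centered Gaussian vectors, with arbitrary covariance.

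**Assumption 4 (Noise).** For some $q\in(1,2]$,

$$
G(X;\omega)=\nabla f(X)+Z(X;\omega)+R(X;\omega),
$$

where each block $Z_i(X)$ is symmetric $q$-stable and, for all $X,Y$,

$$
\mathbb E\|Z(X)-Z(Y)\|_\star\le L\|X-Y\|,\qquad
\mathbb E\|R(X)\|_\star\le\eta,\qquad
\mathbb E\|G(X)-\nabla f(X)\|_\star\le\sigma.
$$

The noise may depend on $X$ and may be correlated across layers. The remainder $R$ allows for the error of a Gaussian approximation to minibatch noise.

**Theorem 3 (Noisy gradients).** Let Assumptions 1 and 4 hold, let $\beta\in[0,1)$, and put

$$
J=\left\lceil\frac{\log(e+\sigma/(L\gamma))}{1-\beta}\right\rceil,\qquad
\varepsilon_3=\frac{4\Delta^0}{\gamma K}+20L\gamma J+8\eta.
$$

For every $K\ge J$,

$$
\frac1K\sum_{k=1}^{K}\sum_ir_i\,\mathbb E\Big|\,\mathbb E\big[t_i\hat L_i[k]-2^{1/q}\|G_i^{k+1}\|_{(i)\star}\;\big|\;\mathcal F_k\big]\Big|\le\varepsilon_3. \tag{4}
$$

If $q=2$ and $\operatorname{Var}\langle Z_i(X),D\rangle\le\zeta_i^2$ for all $X$ and all $\|D\|_{(i)}\le1$, then also

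$$
\frac1K\sum_{k=1}^{K}\sum_ir_i\,\mathbb E\Big|\,t_i\hat L_i[k]-\sqrt2\,\|G_i^{k+1}\|_{(i)\star}\Big|\le\varepsilon_3+3\sum_ir_i\zeta_i. \tag{5}
$$

Bound (5) concerns the raw curves, without averaging over the noise. For an $n\times n$ Muon layer with i.i.d. noise entries, $\zeta_i$ is smaller than the noise norm by a factor of order $n$. A close fit is therefore expected in wide layers.

**Corollary 3 (The tuning rule returns its input).** In the setting of Theorem 3, let $\nu_i:=\inf_X\mathbb E\|G_i(X)\|_{(i)\star}>0$, and define the slope

$$
\hat L_i^1:=\frac{\sum_{k=1}^K\mathbb E\hat L_i[k]}{\sum_{k=1}^K\mathbb E\|G_i^{k+1}\|_{(i)\star}}.
$$

Then $|t_i\hat L_i^1-2^{1/q}|\le\varepsilon_3/(r_i\nu_i)$. In particular, if $\eta=0$, $\gamma\to0$ and $\gamma K\to\infty$, then for every choice of the ratios $r_i$,

$$
\frac{1/\hat L_i^1}{1/\hat L_j^1}\longrightarrow\frac{r_i}{r_j}=\frac{t_i}{t_j}.
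$$

*Proof.* Keep only layer $i$ in (4), move the average inside the absolute value, and divide by the mean gradient norm. ∎

For example, take two identical layers with identical losses and noise, and give one a radius 60 times larger. The procedure reports that this layer should have a radius 60 times larger.

The proof of Theorem 3 shows that Gluon makes the following *excess norm* small:

$$
\mathcal E(X):=\mathbb E\|\nabla f(X)+Z(X)\|_\star-\mathbb E\|Z(X)\|_\star\ge0.
$$

A small excess produces the law for any optimizer (Lemma 2). For Muon layers it does not even imply a small gradient.

**Example 1.** Let $n=2^m$. Tensor products of real Pauli matrices give symmetric, traceless, anticommuting matrices $C_1,\dots,C_m$ of size $n$ with $C_j^2=I$. For $z\sim\mathcal N(0,I_m)$, the matrix $Z=\sum_jz_jC_j$ has eigenvalues $\pm|z|$ with equal multiplicities.

Take $g=\frac{\sqrt m}2I$. In the nuclear norm, $\|g\|\ge\frac12\mathbb E\|Z\|$ and $\|g+Z\|=n\max\{\sqrt m/2,|z|\}$. By the Chernoff bound, the excess is at most

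$$
\|g\|\,\Pr(|z|^2\le m/4)\le0.73^m\|g\|.
$$

## 4 Comparison with reported measurements

Shulgin (2026, Chapter 6 and its appendix) reports the following values for NanoGPT-124M. The runs use constant radii and different minibatches at consecutive iterates.

| Layer | Radius $t_i$ | Fitted $L_i^1$ | $\sqrt2/t_i$ | $t_iL_i^1$ |
|---|---|---|---|---|
| Embedding | $1.08$ | $\approx1.3$ | $1.31$ | $\approx1.40$ |
| Transformer blocks | $0.018$ | $\approx70$ | $78.6$ | $\approx1.26$ |

The fourth column uses no information about the network or the data. The embedding update is an exact sign step, and the values agree to the reported precision. The transformer blocks use Newton–Schulz iterations, so their actual step length need not equal $t_i$. An overshoot of 12% would account for the difference.

We have not rerun these experiments or estimated the error terms for this network, so the table is evidence and not a verification of our assumptions. The results suggest two direct tests in the noise-dominated regime:

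1. Doubling one radius should halve that layer's fitted $L_i^1$.
2. Quadrupling the batch size should halve $\hat L_i[k]$ at comparable iterates and leave the slope unchanged.

Similar fits are reported along AdamW runs. When the excess is small, Lemma 2 gives slope $\sqrt2/\|X_i^{k+1}-X_i^k\|_{(i)}$ there as well. Such a fit records AdamW's step lengths in the layer norms.

## 5 Conclusion and future work

For methods with constant radii, the slope of trajectory smoothness against gradient norm is controlled by the radius, the momentum and the type of noise. Agreement between $1/L_i^1$ and the radii of the measured run is therefore not evidence that those radii are good.

Our results do not affect convergence theorems proved under generalized smoothness, and they do not show that neural networks violate it. We have obtained per-layer constants only in the two regimes of Theorems 2 and 3. Between them, for interacting layers, we have only the averaged bound of Theorem 1. The three theorems also assume exact directions. Extending them to the non-monotone Newton–Schulz maps used in practice remains open.

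## Appendix A. Proofs for the general case

### A.1 Proof of Theorem 1

The upper bound is the triangle inequality. For the lower bound, put $\alpha=1-\beta$, $A_k=\mathbb E\|G^{k+1}-G^k\|_\star$, and

$$
\mathcal A=\sum_{k=0}^{K-1}A_k,\qquad
\mathcal M=\sum_{k=0}^{K-1}\mathbb E\|M^k\|_\star,\qquad
\mathcal P=\sum_{k=0}^{K-1}\mathbb E\langle g^{k+1},U^k\rangle .
$$

The momentum recursion can be written as

$$
G^k=M^k+\tfrac\beta\alpha(M^k-M^{k-1}). \tag{6}
$$

**Step 1: Bound the progress.** Under Assumption 3,

$$
\gamma\langle g^{k+1},U^k\rangle\le f(X^k)-f(X^{k+1})+\tfrac{\ell\gamma^2}2,
$$

so $\mathcal P\le\Delta^0/\gamma+K\theta$. Under Assumption 2, summing (3) gives

$$
\mathcal P\le\frac{\Delta^0}\gamma+K\theta+\frac12\sum_{k=0}^{K-1}\mathbb E\|g^{k+1}-g^k\|_\star .
$$

Conditional Jensen's inequality gives $\mathbb E\|g^{k+1}-G^k\|_\star\le A_k$. Hence $\mathbb E\|G^k-g^k\|_\star\le2A_{k-1}$ for $k\ge1$. Similarly, $\mathbb E\|G^0-g^0\|_\star\le2\mathbb E\|G^0\|_\star$. The last sum is therefore at most $3\mathcal A+2\mathbb E\|G^0\|_\star$. In both cases,

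$$
\mathcal P\le\frac{\Delta^0}\gamma+K\theta+\frac32\mathcal A+\mathbb E\|G^0\|_\star. \tag{7}
$$

**Step 2: Bound the momentum.** By (6) and $\langle M^{k-1},U^k\rangle\le\|M^{k-1}\|_\star$,

$$
\langle G^k,U^k\rangle\ge\|M^k\|_\star+\tfrac\beta\alpha\big(\|M^k\|_\star-\|M^{k-1}\|_\star\big).
$$

Since $U^k$ is $\mathcal F_{k+1}$-measurable, unbiasedness gives $\mathbb E\langle G^k,U^k\rangle\le\mathbb E\langle g^{k+1},U^k\rangle+A_k$. Summing and using (7),

$$
\mathcal M\le\mathcal A+\mathcal P+\tfrac\beta\alpha\mathbb E\|M^{-1}\|_\star\le\tfrac52\mathcal A+K\varepsilon_1. \tag{8}
$$

**Step 3: Recover the gradient from the momentum.** Averaging (6) over a window gives

$$
\frac1w\sum_{j=k+1}^{k+w}G^j=\frac1w\sum_{j=k+1}^{k+w}M^j+\frac\beta{\alpha w}(M^{k+w}-M^k).
$$

The distance from $G^k$ to the left side is at most

$$
\frac1w\sum_{j=1}^w\sum_{l=k}^{k+j-1}\|G^{l+1}-G^l\|_\star .
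$$

Sum over $0\le k\le K-1-w$. By the choice of $w$ and by (8),

$$
\sum_{k=0}^{K-1-w}\mathbb E\|G^k\|_\star
\le\frac{w+1}2\mathcal A+\Big(1+\frac{2\beta}{\alpha w}\Big)\mathcal M
\le\frac{2(\mathcal A+\mathcal M)}{\sqrt\alpha}
\le\frac{7\mathcal A+2K\varepsilon_1}{\sqrt\alpha}.
$$

Rearranging proves the claim. A different initial momentum changes only the boundary term in (8). ∎

### A.2 Proof of Proposition 1

Let $m\ge1$ be an integer with $\alpha m^2\le1$. Set $x_k=m/2-|k|$ for $|k|\le m$, and extend with period $2m$. Then $x_{k+m}=-x_k$. The periodic solution of the momentum recursion is

$$
M^k=\frac\alpha{1+\beta^m}\sum_{j=0}^{m-1}\beta^jx_{k-j}.
$$

For $0\le k<m$,

$$
\sum_{j=0}^{m-1}x_{k-j}=\frac m2+k(m-k-1)\ge\frac m2,\qquad
\sum_{j=0}^{m-1}(1-\beta^j)|x_{k-j}|\le\frac{\alpha m^3}4\le\frac m4 .
$$

Thus $M^k>0$ on the descending half of the period, and $M^k<0$ on the ascending half. So $(x_k,M^k)$ is an orbit of (2).

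Every gradient difference has size $1$, and the mean of $|x_k|$ is at least $m/4$. Taking $m=\lfloor\alpha^{-1/2}\rfloor$ gives a ratio of at most $4/m\le8\sqrt\alpha$. Taking $m=1$ gives the ratio $2$. ∎

## Appendix B. Proofs for the deterministic case

**Lemma 1.** Let Assumptions 1 and 2 hold. Let $\varphi$ be even and convex, with $0\le\varphi\le\gamma\|\cdot\|_\star$. Suppose $X^{k+1}=X^k-S^k$ with $S^k\in\partial\varphi(g^k)$, and define

$$
B_k:=\varphi(-g^{k+1})-\varphi(g^k)-\langle S^k,-g^{k+1}-g^k\rangle\ge0 .
$$

Then

$$
\sum_{k=0}^{K-1}B_k\le2\Delta^0+\frac{L\gamma^2}4+\frac{KH\gamma^3}6 .
$$

If $H=0$, the sequence $g^k$ is bounded.

*Proof.* The bound on $\varphi$ implies $\|S^k\|\le\gamma$. Put $V(X)=f(X)-\frac12\varphi(\nabla f(X))$. By (3) and the evenness of $\varphi$,

$$
V(X^{k+1})-V(X^k)\le-\tfrac12B_k+\tfrac{H\gamma^3}{12}.
$$

Moreover $V(X^0)\le f(X^0)$, and

$$
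V(X)-\inf f\ge\frac{\|\nabla f(X)\|_\star^2}{2L}-\frac\gamma2\|\nabla f(X)\|_\star\ge-\frac{L\gamma^2}8 .
$$

Summing proves the bound. If $H=0$, then $V(X^k)$ is nonincreasing, and the last display bounds $\|g^k\|_\star$. ∎

Below, write $u_i=\|g_i^k\|_{(i)\star}$, $v_i=\|g_i^{k+1}\|_{(i)\star}$, and

$$
\rho_i=u_i+v_i-\|g_i^{k+1}-g_i^k\|_{(i)\star}\ge0 .
$$

Since $\langle D_i^k,g_i^k\rangle=u_i$,

$$
v_i+\langle D_i^k,g_i^{k+1}\rangle=u_i+v_i+\langle D_i^k,g_i^{k+1}-g_i^k\rangle\ge\rho_i. \tag{9}
$$

**Proof of Theorem 2.** Take $\varphi=\gamma\|\cdot\|_\star$. By (9),

$$
B_k=\sum_it_i\big(v_i+\langle D_i^k,g_i^{k+1}\rangle\big)\ge\gamma\sum_ir_i\rho_i .
$$

Since $\rho_i=|t_i\hat L_i[k]-u_i-v_i|$, Lemma 1 gives the result. ∎

**Proof of Corollary 1.** Let $s_i(u)=2u/(\lambda_i^0+\lambda_i^1u)$ and $h_i(u)=\int_0^us_i$. Apply Lemma 1 with $\varphi(G)=\sum_ih_i(\|G_i\|_{(i)\star})$ and $\gamma r_i=2/\lambda_i^1$. By (9),

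$$
B_k\ge\sum_i\big[h_i(v_i)-h_i(u_i)-s_i(u_i)(v_i-u_i)\big]+\sum_is_i(u_i)\rho_i .
$$

All terms on the right are nonnegative, and $B_k\to0$. The gradients are bounded and each $h_i$ is strictly convex, so $v_i-u_i\to0$. Along a subsequence on which $u_i$ stays away from zero, we also have $\rho_i\to0$. Therefore

$$
\hat L_i[k]=\frac{u_i+v_i-\rho_i}{s_i(u_i)}=\lambda_i^0+\lambda_i^1v_i+o(1).\qquad∎
$$

**Proof of Corollary 2.** Use spectral layer norms and

$$
\varphi(G)=\sum_it_i\sum_j\Big(\sqrt{\sigma_j(G_i)^2+\tau^2}-\tau\Big),
$$

where $\sigma_j$ denotes singular values. The stated step is $\nabla\varphi(g^k)$. The function $\varphi$ is smooth and strictly convex: up to constants, each term is the trace of a strictly convex function of the symmetric dilation of $G_i$.

By Lemma 1, the gradients are bounded and $B_k\to0$. Compactness and strict convexity give $g^k+g^{k+1}\to0$. Since $\nabla f$ is affine, this is the claim. ∎

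## Appendix C. Proofs for the stochastic case

**Lemma 2 (Any optimizer).** Let Assumptions 1 and 4 hold. Let each $X^k$ be $\mathcal F_k$-measurable, with $\|X^{k+1}-X^k\|\le\gamma$. Put

$$
Q_i^k=\|G_i^{k+1}-G_i^k\|_{(i)\star}-2^{1/q}\|G_i^{k+1}\|_{(i)\star}.
$$

Then

$$
\sum_ir_i\big|\mathbb E[Q_i^k\mid\mathcal F_k]\big|\le2\mathcal E(X^k)+6L\gamma+4\eta .
$$

For $q=2$, the same bound plus $3\sum_ir_i\zeta_i$ holds for $\sum_ir_i\,\mathbb E\big[|Q_i^k|\mid\mathcal F_k\big]$.

*Proof.* Condition on $\mathcal F_k$. The vectors $Z=Z(X^k;\omega^k)$ and $Z'=Z(X^k;\omega^{k+1})$ are independent copies. Since $\omega^{k+1}$ is independent of $\mathcal F_{k+1}$,

$$
\mathbb E\|G^k-g^k-Z\|_\star\le\eta,\qquad
\mathbb E\|G^{k+1}-g^k-Z'\|_\star\le2L\gamma+\eta .
$$

Define

$$
\tilde Q_i=\|Z_i'-Z_i\|_{(i)\star}-2^{1/q}\|g_i^k+Z_i'\|_{(i)\star}.
$$

As $2^{1/q}\le2$, we obtain $\sum_ir_i\mathbb E|Q_i^k-\tilde Q_i|\le6L\gamma+4\eta$. By stability,

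$$
\mathbb E\tilde Q_i=-2^{1/q}\big(\mathbb E\|g_i^k+Z_i\|_{(i)\star}-\mathbb E\|Z_i\|_{(i)\star}\big).
$$

Each bracket is nonnegative by symmetry and convexity, and their weighted sum is $\mathcal E(X^k)$. This proves the first claim.

For $q=2$, the Gaussian Poincaré inequality bounds the standard deviations of the two norms in $\tilde Q_i$ by $\sqrt2\zeta_i$ and $\zeta_i$. Hence $\mathbb E|\tilde Q_i-\mathbb E\tilde Q_i|\le2\sqrt2\,\zeta_i\le3\zeta_i$. ∎

**Lemma 3 (Gluon makes the excess small).** Under the conditions of Theorem 3,

$$
\frac1K\sum_{k=1}^K\mathbb E\,\mathcal E(X^k)\le\frac{2\Delta^0}{\gamma K}+7L\gamma J+2\eta .
$$

*Proof.* **Step 1: A crude bound on the momentum error.** Let $e_k=\mathbb E\|M^k-g^{k+1}\|_\star$. Then $e_0\le\sigma+L\gamma$ and $e_k\le\beta e_{k-1}+(1-\beta)\sigma+L\gamma$. Hence

$$
e_k\le\sigma+\frac{L\gamma}{1-\beta}.
$$

The choice of $J$ gives $\beta^J\le(e+\sigma/(L\gamma))^{-1}$ and $J\ge1/(1-\beta)$. Therefore $\beta^Je_k\le L\gamma(1+J/2)$.

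**Step 2: Freeze the iterate over a window.** Fix $k\ge J$ and put $l=k-J+1\ge1$. With $c_j=(1-\beta)\beta^{k-j}$, define

$$
N=\sum_{j=l}^kc_jZ(X^l;\omega^j),\qquad W=M^k-g^l-N .
$$

Since $\sum_{j=l}^kc_j=1-\beta^J$,

$$
W=\beta^J(M^{l-1}-g^l)+\sum_{j=l}^kc_j\big(G^j-g^l-Z(X^l;\omega^j)\big).
$$

Both $X^j$ and $X^l$ are $\mathcal F_j$-measurable, and $\|X^j-X^l\|\le\gamma(J-1)$. Each bracket in the sum thus has expected norm at most $2L\gamma(J-1)+\eta$. With Step 1,

$$
\mathbb E\|W\|_\star\le\tfrac52L\gamma J-L\gamma+\eta. \tag{10}
$$

**Step 3: Compare averaged noise with a single sample.** Condition on $\mathcal F_l$. Each block $N_i$ has the law of $sZ_i(X^l)$, where $s=(\sum_jc_j^q)^{1/q}\in(0,1]$. The function $\psi(y)=\mathbb E\|y+Z(X^l)\|_\star$ is convex, so

$$
\mathbb E\big[\|g^l+N\|_\star-\|N\|_\star\mid\mathcal F_l\big]
=s\big(\psi(g^l/s)-\psi(0)\big)\ge\psi(g^l)-\psi(0)=\mathcal E(X^l). \tag{11}
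$$

**Step 4: Descent.** We have

$$
\langle g^l,U^k\rangle=\|M^k\|_\star-\langle N+W,U^k\rangle\ge\|g^l+N\|_\star-\|N\|_\star-2\|W\|_\star,
$$

and $\|g^k-g^l\|_\star\le L\gamma(J-1)$. Assumption 1 gives

$$
f(X^{k+1})\le f(X^k)-\gamma\langle g^k,U^k\rangle+\tfrac{L\gamma^2}2 .
$$

Combining these inequalities with (10) and (11),

$$
\mathbb E\,\mathcal E(X^l)\le\frac{\mathbb E[f(X^k)-f(X^{k+1})]}\gamma+6L\gamma J+2\eta .
$$

Sum over $k=J,\dots,J+K-1$. Since $\|g^0\|_\star^2\le2L\Delta^0$,

$$
f(X^J)-\inf f\le\Delta^0+J\gamma\|g^0\|_\star+\tfrac L2J^2\gamma^2\le2\Delta^0+LJ^2\gamma^2 .
$$

Dividing by $K\ge J$ proves the lemma. ∎

**Proof of Theorem 3.** For method (2), $t_i\hat L_i[k]=\|G_i^{k+1}-G_i^k\|_{(i)\star}$. Average Lemma 2 over $k=1,\dots,K$ and insert Lemma 3. The resulting bound is

$$
\frac{4\Delta^0}{\gamma K}+14L\gamma J+6L\gamma+8\eta\le\varepsilon_3 .
$$

This proves (4). The second part of Lemma 2 gives (5). ∎
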